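# Testing for Concise Representations Without Locating the Relevant Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Diakonikolas *et al.* [9] that classes of functions $f:\Omega^n\to X$ which are well approximated by juntas can be tested with a number of queries independent of $n$. Earlier proofs partition the variables into blocks and then work to find the blocks that matter. Our tester leaves this choice to its final consistency check. It then needs only a crude junta test, which examines one random set of variables and has a brief analysis.

The proof covers every finite alphabet and range. It also strengthens the theorem: the tester is non-adaptive and makes $O((J\ln(J|\Omega|)+\ln N)/\epsilon)$ queries, where $J$ is the size of the approximating juntas and $N$ is the number of them on $J$ fixed variables. The original bound is $\tilde O(\ln|\Omega|\cdot J^2\ln^2N/\epsilon^2)$.

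## 1. Introduction

Imagine that a function of very many variables is claimed to be a small DNF formula or a sparse polynomial, and that you may check the claim only by evaluating the function. Learning the function would settle the matter, but even naming one relevant Boolean variable out of $n$ takes about $\log n$ evaluations. The main theorem of Diakonikolas, Lee, Matulef, Onak, Rubinfeld, Servedio and Wan [9, Theorem 4] says that testing such a claim need not cost anything in terms of $n$. This paper proves that theorem from first principles in about two pages.

**Previous work on testing function classes.** The tester of [9] partitions the variables at random and finds the influential blocks with the junta test of Fischer *et al.* [10]. For each random example it then decodes the value of the influential variable hidden in each such block. Finally it checks the decoded examples against the class. The analysis reopens that of [10], and introduces two new notions of variation to handle non-Boolean ranges. Goldreich [11] presents this method for Boolean functions, with junta testing as a prerequisite.

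Chakraborty, García-Soriano and Matsliah [8] eliminated the decoding for Boolean functions by querying balanced strings that are constant on every block. They still locate the influential blocks, relying on Blais's junta test and its analysis [1]. That analysis has a shorter form [3], which rests on a theorem about intersecting families.

Bshouty [5] finds the blocks by binary search, tests that each one behaves like a literal, and reads the values of these literals. Bshouty and Haddad [6] recently simplified this approach. Their argument uses a literal tester and a self-corrector, and is given for Boolean classes that are closed under fixing variables.

| Reference | Functions | Ingredients besides the final check | Queries for $s$-term DNF |
|---|---|---|---|
| [9] | $\Omega^n\to X$ | junta test, locating blocks, decoding | $\tilde O(s^4/\epsilon^2)$ |
| [8] | Boolean | junta test, locating blocks, balanced strings | $\tilde O(s/\epsilon^2)$ |
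| [5, 6] | Boolean | locating blocks, literal tests, decoding | $\tilde O(s/\epsilon)$ |
| this paper | $\Omega^n\to X$ | testing one random set, balanced strings | $\tilde O(s/\epsilon)$, non-adaptive |

**Table 1.** Approaches to testing for concise representations.

**Our results.** We prove a stronger form of the theorem of [9] (Theorem 2) and deduce the original statement (Corollary 3). The proof uses an orthonormal expansion, one variance computation, Markov's inequality and the union bound. It quotes no result about testing or learning.

**Our techniques.** Two observations account for the simplification.

The first is that there is no need to locate the relevant blocks. With $r$ blocks there are at most $r^J$ ways to choose them. The usual Occam argument [4, 12] can try all these choices at a cost of $O(J\ln r/\epsilon)$ additional examples. For this argument it is enough that $f$ be close to a junta on $O(J)$ variables, so we never have to distinguish $J$ relevant variables from $J+1$.

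The second is a quick way to produce that junta. We test whether $f$ depends on a sparse random set $S$, and we *condition on the test passing*. The junta consists of the variables whose probability of lying in $S$ drops by more than half under this conditioning. This replaces the unique-variation and concentration arguments of [9, 10].

The remaining ingredients are borrowed. The independence test and its use on random sets come from [10]. Junta testing with a gap in the number of variables was studied by Ron and Tsur [13], and our first step is a test of that kind. Balanced block-constant strings, and in essence Lemma 6 for $|\Omega|=2$, are from [8], which is the work closest to ours. Lemma 4 is the standard Efron–Stein formula, which Blais [1] used to handle general alphabets and ranges. Blais *et al.* [2] enumerate sets of blocks in a tolerant junta test, and prove an analogue of our inequality (3) for sets with independently chosen elements.

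## 2. Preliminaries

Throughout, $\Omega$ and $X$ are finite sets with $|\Omega|\ge2$, and $0<\epsilon\le1$. We write $[n]=\{1,\dots,n\}$ and $\overline H=[n]\setminus H$. For $u,v:\Omega^n\to X$ let
$$d(u,v)=\Pr_x[u(x)\ne v(x)],$$
where $x$ is uniform. The two functions are *$\epsilon$-close* if $d(u,v)\le\epsilon$ and *$\epsilon$-far* otherwise. A function is $\epsilon$-far from a class if it is $\epsilon$-far from every member. A *$J$-junta* is a function that depends on at most $J$ coordinates.

A string $y\in\Omega^r$ is *balanced* if every symbol occurs in it exactly $r/|\Omega|$ times. A map $h:[n]\to[r]$ partitions the coordinates into *blocks* $h^{-1}(b)$. We write
$$y\circ h=(y_{h(1)},\dots,y_{h(n)})\in\Omega^n$$
for the string that has the value $y_b$ throughout block $b$.

## 3. The test and an overview of its analysis

This section describes the algorithm and states the main theorem. Complete proofs are in Appendices A and B.

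### 3.1. Subclass approximators.

Let $\mathcal C$ be a nonempty class of functions from $\Omega^n$ to $X$.

**Definition 1** ([9])**.** A subclass $\mathcal C(\tau)\subseteq\mathcal C$ is a *$(\tau,J(\tau))$-approximator* for $\mathcal C$ if it is closed under permuting the variables and every member of $\mathcal C$ is $\tau$-close to some $J(\tau)$-junta in $\mathcal C(\tau)$.

Write $J=J(\tau)\ge1$. Let $\mathcal C(\tau)_J$ consist of the members of $\mathcal C(\tau)$ that depend only on the first $J$ coordinates, regarded as functions on $\Omega^J$, and put $N=|\mathcal C(\tau)_J|$. Replacing $J$ by $\min(\lfloor J\rfloor,n)$ does not change $N$, so we assume that $J$ is an integer and $J\le n$.

By closure under permutations, the $J$-juntas in $\mathcal C(\tau)$ are exactly the functions
$$x\mapsto g(x_{i_1},\dots,x_{i_J}),\qquad g\in\mathcal C(\tau)_J,\quad i_1,\dots,i_J\in[n]\text{ distinct}.\tag{1}$$

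### 3.2. The independence test.

The *independence test* [10] on a set $S\subseteq[n]$ draws a uniform $x\in\Omega^n$ and obtains $x'$ by redrawing the coordinates in $S$ uniformly and independently. It rejects if $f(x)\ne f(x')$. We call its rejection probability
$$V_f(S)=\Pr[f(x)\ne f(x')]$$
the *variation* of $f$ on $S$. This one definition serves for every range $X$.

### 3.3. Explanation of the testing algorithm.

The algorithm is shown in Figure 1. Its parameters, whose constants are not optimized, are
$$p=\frac1{10J},\qquad t=\Big\lceil\frac{1800J}{\epsilon}\Big\rceil,\qquad \ell=10^5J^2,\qquad r=\ell\,|\Omega|,\qquad m=\Big\lceil\frac2\epsilon\ln(10\,r^JN)\Big\rceil .$$

> **Algorithm $\mathcal A$** (given $\epsilon$, the class $\mathcal C(\tau)_J$, and black-box access to $f$)
>
> 1. **Test one random set.** Put each $i\in[n]$ into $S$ independently with probability $p$. Run the independence test $t$ times on this set $S$. If any run rejects, output "no."
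> 2. **Draw a sample.** Choose a uniformly random map $h:[n]\to[r]$ and independent, uniformly random balanced strings $y^1,\dots,y^m\in\Omega^r$. Query $f$ at $y^1\circ h,\dots,y^m\circ h$.
> 3. **Check consistency.** A *candidate* is a function $g\in\mathcal C(\tau)_J$ together with a sequence of distinct elements $b_1,\dots,b_J$ of the image of $h$. Output "yes" if some candidate satisfies
> $$f(y^k\circ h)=g(y^k_{b_1},\dots,y^k_{b_J})\quad\text{for all }k\in[m].$$
> Otherwise output "no."

**Figure 1.** The testing algorithm.

The algorithm makes at most $q=2t+m$ queries, and all of them can be chosen before any answer is seen.

### 3.4. Sketch of the analysis.

**Completeness.** Each query on its own is uniform, so a member of $\mathcal C$ is likely to answer all queries as its approximating junta does. That junta is accepted whenever its variables avoid $S$ and fall into different blocks.

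**Soundness.** A function that often passes Step 1 is close to a $120J$-junta, whose variables are likely to fall into different blocks. Comparing this junta with a candidate then involves at most $121J$ entries of a random balanced string. So few entries are nearly uniform and independent. Hence, if $f$ is far from $\mathcal C$, each candidate is wrong on an $\epsilon/2$ fraction of balanced strings, and the sample is likely to refute all candidates.

### 3.5. The main theorem.

**Theorem 2.** *Let $\mathcal C(\tau)$ be a $(\tau,J)$-approximator for a class $\mathcal C$ of functions from $\Omega^n$ to $X$, and let $N=|\mathcal C(\tau)_J|$. Algorithm $\mathcal A$ is non-adaptive and makes at most*
$$q\le c\cdot\frac{J\ln(J|\Omega|)+\ln N}{\epsilon}$$
*queries, where $c$ is an absolute constant. Moreover:*

- *if $f\in\mathcal C$ and $\tau\le1/(10q)$, it outputs "yes" with probability at least $2/3$;*
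- *if $f$ is $\epsilon$-far from $\mathcal C$, it outputs "no" with probability at least $2/3$.*

The theorem of [9] follows. In its statement we read each logarithmic factor as being at least $1$, as is needed for the expressions to make sense at small parameter values.

**Corollary 3** (Theorem 4 of [9])**.** *There is an absolute constant $\kappa>0$ for which the following holds. Let $\mathcal C(\tau)$, $J=J(\tau)$ and $N$ be as above, and suppose that*
$$\tau\le\frac{\kappa\,\epsilon^2}{\ln|\Omega|\cdot J^2\cdot\ln^2J\cdot\ln\ln J\cdot\ln^2N\cdot\ln\!\big(\frac{\ln|\Omega|}{\epsilon}\ln N\big)}.\tag{2}$$
*Then $\mathcal A$ makes $O(\ln|\Omega|\cdot J^2\ln^2N/\epsilon^2)$ queries. It accepts each $f\in\mathcal C$, and rejects each $f$ that is $\epsilon$-far from $\mathcal C$, with probability at least $2/3$. In particular, this holds for the largest value $\tau^\star$ satisfying (2).*

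### 3.6. Applications to Boolean and non-Boolean functions.

All the applications in [9] follow from Corollary 3, and Theorem 2 gives better bounds. Here are three examples. In them, $\gamma>0$ is a sufficiently small absolute constant.

**DNF formulas.** Deleting the terms with more than $w=\lceil\log_2(s/\tau)\rceil$ literals changes an $s$-term DNF on at most a $\tau$ fraction of inputs. So we may take $J=sw$ and $N\le(2J+2)^J$. The choice $\tau=\gamma(\epsilon/s)^2$ satisfies $\tau\le1/(10q)$ and gives $\tilde O(s/\epsilon)$ non-adaptive queries.

**Sparse polynomials.** Over a finite field $\mathbb F$, a monomial with more than $w=\lceil|\mathbb F|\ln(s/\tau)\rceil$ distinct variables is nonzero with probability at most $\tau/s$. For $s$-sparse polynomials we may thus take $J=sw$ and $N\le|\mathbb F|^s(J|\mathbb F|)^J$. The choice $\tau=\gamma(\epsilon/(s|\mathbb F|))^2$ gives $\tilde O(s|\mathbb F|/\epsilon)$ non-adaptive queries, compared with $\tilde O((s|\mathbb F|)^4/\epsilon^2)$ in [9].

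**Parities.** For parities of exactly $J$ Boolean variables we have $N=1$, and $\tau$ may be arbitrarily small. We get $O(J\log J)$ queries for constant $\epsilon$, matching the non-adaptive lower bound of Buhrman *et al.* [7]. So the term $J\ln J$, which we pay for trying all choices of blocks, cannot be removed from Theorem 2.

## 4. Conclusion

When only queries are counted, the consistency check can take over the work of finding the relevant blocks. This has a price in running time, since Step 3 examines up to $r^JN$ candidates where [9] examines $N$. It would be interesting to know for which classes this search can be done efficiently. Another question is whether a non-adaptive tester this simple can achieve the additive dependence on $1/\epsilon$ obtained in [6].

## A. Variation for arbitrary ranges

We need one property of variation: $V_f(S)$ is the probability that $S$ meets a certain random set.

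**Lemma 4.** *For every $f:\Omega^n\to X$ there is a probability distribution $\mu$ on the subsets of $[n]$ such that, for all $S\subseteq[n]$,*
$$V_f(S)=\sum_{A:\,A\cap S\ne\emptyset}\mu(A).$$

*Proof.* Take an orthonormal basis $\phi_0,\dots,\phi_{|\Omega|-1}$ of the real functions on $\Omega$ under the uniform measure, with $\phi_0\equiv1$. The products $\phi_\alpha(x)=\prod_i\phi_{\alpha_i}(x_i)$ form an orthonormal basis of the real functions on $\Omega^n$. For $a\in X$, expand the indicator of $f(x)=a$ as $\sum_\alpha c_{a,\alpha}\phi_\alpha(x)$. Write $\operatorname{supp}\alpha=\{i:\alpha_i\ne0\}$ and define
$$\mu(A)=\sum_{a\in X}\ \sum_{\alpha:\,\operatorname{supp}\alpha=A}c_{a,\alpha}^2 .$$

Let $(x,x')$ be the pair drawn by the independence test on $S$. The expectation $\mathbb E[\phi_\alpha(x)\phi_\beta(x')]$ factors over the coordinates. A coordinate $i\notin S$ contributes $\mathbf 1[\alpha_i=\beta_i]$, and a coordinate $i\in S$ contributes $\mathbf 1[\alpha_i=\beta_i=0]$. Therefore
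$$\Pr[f(x)=f(x')]=\sum_{a,\alpha,\beta}c_{a,\alpha}c_{a,\beta}\,\mathbb E[\phi_\alpha(x)\phi_\beta(x')]=\sum_{A:\,A\cap S=\emptyset}\mu(A).$$
The case $S=\emptyset$ shows that $\mu$ has total mass $1$. Subtracting both sides from $1$ gives the lemma. ∎

## B. Proof of Theorem 2

The query bound follows from $q=2t+m$ and $\ln r=O(\ln(J|\Omega|))$. We analyze the three steps in turn.

### B.1. Step 1: Testing one random set.

**Lemma 5.** *If $f$ passes Step 1 with probability at least $1/3$, then $f$ is $(\epsilon/30)$-close to a function $f_0$ that depends only on a set $H$ of at most $120J$ coordinates.*

*Proof.* Let $\mathcal E$ be the event that $f$ passes Step 1, and define
$$H=\{\,i\in[n]:\ \Pr[i\in S\mid\mathcal E]<p/2\,\}.$$
This set is determined by $f$ and is not random.

*The set $H$ is small.* The binomial variable $Y=|S\cap H|$ has mean $p|H|$ and variance at most $p|H|$. By the definition of $H$, its mean given $\mathcal E$ is at most $p|H|/2$. Hence
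$$\Big(\frac{p|H|}2\Big)^2\le\mathbb E\big[(Y-p|H|)^2\,\big|\,\mathcal E\big]\le\frac{\operatorname{Var}Y}{\Pr[\mathcal E]}\le3p|H|,$$
and so $|H|\le12/p=120J$.

*The variation outside $H$ is small.* If a set $A$ contains some $i\notin H$, then $\Pr[A\cap S\ne\emptyset\mid\mathcal E]\ge\Pr[i\in S\mid\mathcal E]\ge p/2$. So by Lemma 4,
$$\mathbb E[V_f(S)\mid\mathcal E]=\sum_A\mu(A)\Pr[A\cap S\ne\emptyset\mid\mathcal E]\ \ge\ \frac p2\,V_f(\overline H).\tag{3}$$
On the other hand, $\Pr[\mathcal E\mid S]=(1-V_f(S))^t$, and $v(1-v)^t\le ve^{-tv}\le1/t$ for $v\in[0,1]$. Thus
$$\mathbb E[V_f(S)\mid\mathcal E]=\frac{\mathbb E\big[V_f(S)(1-V_f(S))^t\big]}{\Pr[\mathcal E]}\le\frac3t .$$
Together these give $V_f(\overline H)\le6/(pt)\le\epsilon/30$.

For $z\in\Omega^{\overline H}$, let $f_z(x)$ be the value of $f$ after the coordinates of $x$ outside $H$ are overwritten by $z$. Each $f_z$ depends only on $H$, and $\mathbb E_z\,d(f,f_z)=V_f(\overline H)$ by the definition of variation. Take $f_0$ to be an $f_z$ closest to $f$. ∎

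### B.2. Step 2: Drawing a sample.

For a fixed map $h$ and functions $u,v:\Omega^n\to X$, let
$$d_h(u,v)=\Pr_y[u(y\circ h)\ne v(y\circ h)],$$
where $y\in\Omega^r$ is a uniformly random balanced string. Like $d$, this satisfies the triangle inequality.

**Lemma 6.** *Let $W\subseteq[n]$ have at most $121J$ elements.*

*(a) For every balanced $y$, if $h$ is uniformly random then $y\circ h$ is uniform on $\Omega^n$. Consequently $\mathbb E_h\,d_h(u,v)=d(u,v)$ for all $u,v$.*

*(b) A uniformly random $h$ is injective on $W$ with probability at least $9/10$.*

*(c) For every $h$ that is injective on $W$, and all $u,v$ that depend only on $W$, we have $d_h(u,v)\ge\frac9{10}\,d(u,v)$.*

*Proof.* Let $k=|W|$, and note that $\binom k2/\ell\le121^2/(2\cdot10^5)<1/10$.

(a) The values $h(i)$ are independent, and each $y_{h(i)}$ is uniform on $\Omega$ because $y$ is balanced.

(b) The probability of a collision in $W$ is at most $\binom k2/r<1/10$.

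(c) Reveal the entries of $y$ in the $k$ distinct positions $h(i)$, $i\in W$, one at a time. After $j$ entries have been revealed, every symbol has at least $\ell-j$ copies left among at most $r$ positions. So $y\circ h$ agrees with any given assignment to $W$ with probability at least
$$\prod_{j=0}^{k-1}\frac{\ell-j}{r}=|\Omega|^{-k}\prod_{j=0}^{k-1}\Big(1-\frac j\ell\Big)\ge|\Omega|^{-k}\Big(1-\frac1\ell\binom k2\Big)\ge\frac9{10}\,|\Omega|^{-k}.$$
Now sum over the assignments on which $u$ and $v$ differ. ∎

### B.3. Step 3: Checking consistency.

The next two lemmas give completeness and soundness, and so finish the proof of Theorem 2.

**Lemma 7.** *If $f\in\mathcal C$ and $\tau\le1/(10q)$, then $\mathcal A$ outputs "yes" with probability at least $7/10$.*

*Proof.* The function $f$ is $\tau$-close to some $f'(x)=g(x_{i_1},\dots,x_{i_J})$ of the form (1). Let $W=\{i_1,\dots,i_J\}$, and think of all $q$ query points as drawn in advance. Each of the following events has probability at most $1/10$.

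- The functions $f$ and $f'$ differ at some query point. Each point is uniform, by construction in Step 1 and by Lemma 6(a) in Step 2, so this has probability at most $q\tau$.
- The set $S$ meets $W$. This has probability at most $pJ$.
- The map $h$ is not injective on $W$. This is Lemma 6(b).

If none of them occurs, then $f$ passes Step 1, and the candidate $(g;h(i_1),\dots,h(i_J))$ is consistent with the sample. ∎

**Lemma 8.** *If $f$ is $\epsilon$-far from $\mathcal C$, then $\mathcal A$ outputs "yes" with probability less than $1/3$.*

*Proof.* We may assume that $f$ passes Step 1 with probability at least $1/3$. Let $H$ and $f_0$ be given by Lemma 5. We show that Steps 2 and 3, which use fresh randomness, find a consistent candidate with probability at most $3/10$.

By Lemma 6(a), $\mathbb E_h\,d_h(f,f_0)\le\epsilon/30$. By Markov's inequality and Lemma 6(b), except with probability $2/10$ we have both
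$$d_h(f,f_0)\le\epsilon/3\qquad\text{and}\qquad h\text{ is injective on }H.$$
Fix such an $h$.

Consider any candidate $(g;b_1,\dots,b_J)$. Pick a coordinate $i_j$ from each of the nonempty blocks $h^{-1}(b_j)$, choosing a member of $H$ whenever the block contains one. Then $h$ is injective on $W=H\cup\{i_1,\dots,i_J\}$, and $|W|\le121J$.

Let $u(x)=g(x_{i_1},\dots,x_{i_J})$, so that the candidate's prediction on $y$ is $u(y\circ h)$. By (1) we have $u\in\mathcal C$, and hence $d(f_0,u)>\epsilon-\epsilon/30$. Both $f_0$ and $u$ depend only on $W$, so Lemma 6(c) gives
$$d_h(f,u)\ \ge\ d_h(f_0,u)-d_h(f,f_0)\ \ge\ \frac9{10}\cdot\frac{29\epsilon}{30}-\frac\epsilon3\ >\ \frac\epsilon2 .$$

The strings $y^1,\dots,y^m$ are independent of each other and of $h$. The candidate is therefore consistent with probability at most $e^{-\epsilon m/2}\le1/(10\,r^JN)$. There are at most $r^JN$ candidates, so some candidate is consistent with probability at most $1/10$. Adding the probability $2/10$ of an unsuitable $h$ gives $3/10$. ∎

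### B.4. Proof of Corollary 3.

Let $Q=\ln|\Omega|\cdot J^2\ln^2N/\epsilon^2$, with each logarithm read as being at least $1$. Since $J\le2^{J-1}$, we have $J|\Omega|\le|\Omega|^J$, and so $J\ln(J|\Omega|)\le J^2\ln|\Omega|$. Theorem 2 therefore gives $q\le2cQ$, which is the required query bound.

Condition (2) implies $\tau\le\kappa/Q$. With $\kappa=1/(20c)$ this gives $\tau\le1/(10q)$, so both conclusions of Theorem 2 apply. ∎
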